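# Sharp Oracle Complexity of Entropic Bundle Algorithms on Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic bundle algorithms with the classical descent test are known to converge. We bound their number of oracle calls when the problem has a minimizer and the stepsizes are bounded with divergent sum. For the Shannon entropy, a constant stepsize and a starting point of mass at most one, the worst case over all dimensions has the exact order $\varepsilon^{-1}e^{MR/\varepsilon}$, even if all cuts are kept. Here $\varepsilon$ is the accuracy, $M$ is the Lipschitz constant, and $R$ bounds a weighted sum of the initial entropic distance and optimality gap. With two-cut aggregation, exponentially many calls can be needed for a maximum of three affine functions of two variables. A suitable summable tolerance in the test reduces the complexity for this kernel to $O(\varepsilon^{-2})$ and preserves convergence of the iterates.

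**Key words:** bundle method, entropic distance, null step, oracle complexity, lower bound.

**2010 Mathematics Subject Classification:** 90C25 · 90C60 · 65K05

## 1. INTRODUCTION

This paper concerns the problem

$$(P):\quad \min\{f(x),\ x\in\mathbb R^d\},\qquad f=F+\Psi_{\bar S},$$

where $F$ is finite and convex, $S$ is nonempty, open and convex, and $\Psi_{\bar S}$ is the indicator of its closure. The Entropic Bundle Algorithm (EBA) minimizes a lower model of $f$ penalized by

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

It moves its center $x^n$ when the actual decrease is at least a fraction $m$ of the predicted one.

Extending the Euclidean analysis of Correa and Lemaréchal [6], Kabbadj [9, Theorem 4.5] showed that (EBA) either stays at a minimizer or produces a minimizing sequence, provided the stepsizes have divergent sum. The sequence converges if the stepsizes are also bounded and a minimizer exists. A related convergence theory was given earlier by Kiwiel [10].

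For the Euclidean kernel and a constant stepsize, the method needs $O(\varepsilon^{-3})$ oracle calls [7, 11, 13], and other acceptance tests give $O(\varepsilon^{-2})$ [12, 13]. The first estimate rests on a quadratic lower bound for the decrease achieved by a proximal step. Entropic steps, in contrast, can be very short at nonoptimal points near the boundary [5]. We know of no earlier bound on the total number of oracle calls of (EBA) with the Shannon entropy and the classical test.

We make Kabbadj's theorem quantitative. Assume that (P) has a solution and that the stepsizes are bounded with divergent sum.

- Theorem 4.4 bounds the number $N(\varepsilon)$ of oracle calls for every kernel of Definition 2.1. For a constant stepsize and a $C^2$ kernel that is strongly convex on bounded sets, the bound is $C\varepsilon^{-3}\Lambda(C/\varepsilon)$. Here $\Lambda(t)$ measures $\nabla^2h$ on the set where $\|\nabla h\|_\infty\le t$.
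- Theorem 4.5 treats the Shannon entropy with a constant stepsize, an $M$-Lipschitz $F$ and a starting point of mass at most one. The worst case over all dimensions is
$$\Theta\big(\varepsilon^{-1}e^{MR/\varepsilon}\big),$$
with $R$ as in (6). Corollary 4.6 extends this to the von Neumann entropy.
- Theorem 4.7 gives the lower bound $c\varepsilon^2\Lambda(c/\varepsilon)$ in the plane, for two-cut aggregation, stepsizes fixed in advance and the separable kernels of Example 2.7.
- Theorem 4.9 shows that, for $C^2$ kernels as above and a constant stepsize, a relaxed test recovers the order $\varepsilon^{-2}$ of mirror descent [1].

The following notation is used:

1. $\|\cdot\|$ is the $\ell_1$ norm, to which balls and Lipschitz constants refer, and $\|\cdot\|_\infty$ is its dual;
2. $\Gamma_0$ is the set of proper closed convex functions on $\mathbb R^d$;
3. $f^*=\inf f$, and $h^*$ is the conjugate of $h$ extended by $+\infty$ outside $\bar S$;
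4. $c$ and $C$ are positive constants, independent of $\varepsilon$, $n$ and $k$, which may change from line to line.

## 2. PRELIMINARIES

This section collects the facts about $D_h$ needed in Sections 3 and 4. For $h:\bar S\to\mathbb R$ we use the following conditions, the last three numbered as in [9].

$H_0$: $\nabla h(S)=\mathbb R^d$.

$H_1$: $h$ is of class $C^1$ on $S$.

$H_2$: $h$ is strictly convex and continuous on $\bar S$.

$H_4$: $D_h(y,y^k)\to0$ whenever $y^k\in S$ and $y^k\to y$.

**Definition 2.1.**

(i) $h$ is a *kernel* if it satisfies $H_0$, $H_1$ and $H_2$.

(ii) A kernel is *regular* if it is $C^2$ on $S$ and strongly convex on every bounded convex subset of $S$.

Every function allowed by Assumptions A of [9] is a kernel. Condition $H_4$ is used only in Theorem 4.9. For a kernel, $h^*$ is finite and $C^1$, $\nabla h^*=(\nabla h)^{-1}$, and $D_h(x,y)=D_{h^*}(\nabla h(y),\nabla h(x))$.

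**Lemma 2.2.** Let $h$ be a kernel, $x\in S$, $\lambda>0$, and $\varphi\in\Gamma_0$ with $\varphi\le f$. Then $\varphi+\lambda^{-1}D_h(\cdot,x)$ has a unique minimizer $y=\operatorname{prox}^h_{\lambda\varphi}x$ on $\bar S$. It lies in $S$, and

$$\gamma:=\lambda^{-1}(\nabla h(x)-\nabla h(y))\in\partial\varphi(y).$$

The *aggregate* $\ell=\varphi(y)+\langle\gamma,\cdot-y\rangle\le\varphi$ satisfies, for all $u\in\bar S$,

$$\ell(u)+\lambda^{-1}D_h(u,x)=\varphi(y)+\lambda^{-1}D_h(y,x)+\lambda^{-1}D_h(u,y).\tag{1}$$

In particular,

$$w:=f(x)-\varphi(y)-\lambda^{-1}D_h(y,x)=[f(x)-\ell(x)]+\lambda^{-1}D_h(x,y),\tag{2}$$

and both terms on the right are nonnegative.

Proof. The assertions on $y$ and $\gamma$ are [9, Theorem 2.4 and Proposition 2.6]. Formula (1) is the three-point identity [4], and (2) is its case $u=x$. □

For $\varphi=f$, the number $w$ is the *proximal gap*

$$\delta_\lambda(x)=f(x)-\min_{u\in\bar S}\{f(u)+\lambda^{-1}D_h(u,x)\}.$$

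Every model $\varphi\le f$ has $w\ge\delta_\lambda(x)$.

**Lemma 2.3.** Let $h$ be a kernel and $B$ a ball. As $\|y\|\to\infty$:

(a) $D_h(u,y)\to\infty$ for $y\in S$, uniformly in $u\in B\cap\bar S$;

(b) $D_h(y,u)/\|y\|\to\infty$ for $y\in\bar S$, uniformly in $u\in B\cap S$.

Proof. Since $h^*$ is finite, $h(y)/\|y\|\to\infty$. Let $s=\|y-u\|\ge1$ and $y'=u+(y-u)/s$. The values $h(u)$ and $h(y')$ stay bounded. Convexity gives, in the two cases,

$$D_h(u,y)\ge D_h(u,y)-D_h(y',y)\ge h(u)-h(y')+\frac{h(y)-h(u)}s,$$

$$D_h(y,u)\ge h(y)-h(u)-s\,[h(y')-h(u)].\qquad\square$$

**Definition 2.4.** For a kernel $h$, a closed ball $B$, $r>0$ and $t\ge0$, set

$$\nu_B(r)=\inf\{D_h(y',y):\ y,y'\in B\cap S,\ \|y'-y\|\ge r\},$$

$$\nu_*(t,r)=\min\{D_{h^*}(z+v,z):\ \|z\|_\infty\le t,\ \|v\|_\infty=r\}.$$

If $h$ is regular, set

$$\Lambda(t)=\max\{\langle\nabla^2h(y)v,v\rangle:\ \|v\|\le1,\ \|\nabla h(y)\|_\infty\le t\}.$$

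Both moduli are positive by strict convexity and compactness. For $\nu_B$ this uses $D_h(y',y)\ge h(y')+h(y)-2h(\frac{y+y'}2)$. By convexity in $v$, the bound $D_{h^*}(z+v,z)\ge\nu_*(t,r)$ extends to $\|v\|_\infty\ge r$. For a regular kernel, $\nabla^2h^*(\nabla h(y))=\nabla^2h(y)^{-1}$, so Taylor's formula gives

$$\nu_*(t,r)\ge\frac{r^2}{2\Lambda(t+r)}.\tag{3}$$

**Example 2.5.** The Euclidean kernel $h_0=\frac12\|\cdot\|_2^2$ has $\Lambda\equiv1$.

**Example 2.6.** The Shannon entropy $h_1(x)=\sum_i(x_i\log x_i-x_i)$ on $\mathbb R^d_+$ has $\Lambda(t)=e^t$. Put $G(s)=e^s-1-s$. Maximizing coordinate by coordinate, we get

$$\max_{u\ge0}\{\langle v,u-x\rangle-D_{h_1}(u,x)\}=\sum_ix_iG(v_i)=D_{h_1}\big(x,(x_ie^{v_i})_i\big).\tag{4}$$

Moreover,

$$D_{h_1}(u,x)\ge\big(\sqrt{\|u\|}-\sqrt{\|x\|}\big)^2,\qquad D_{h_1}(u,x)\ge\frac{\|u-x\|^2}{2\max\{\|u\|,\|x\|\}}.\tag{5}$$

The first inequality follows from $D_{h_1}(u,x)\ge\sum_i(\sqrt{u_i}-\sqrt{x_i})^2$. The second, Pinsker's inequality, follows from $\sum_iv_i^2/y_i\ge\|v\|^2/\|y\|$.

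**Example 2.7.** Let $h(x)=\sum_i\phi(x_i)$ be a regular kernel with $S=I^d$, where $I$ is an open interval with left endpoint $0$. Put $q=(\phi')^{-1}$. We call $h$ *of monotone type* if $q'$ is nondecreasing on $(-\infty,0]$ and $q'(s)\ge q'(-s)$ for $s\ge0$. In this case $\Lambda(t)=1/q'(-t)$.

This class contains $h_1$. After a translation it contains $h_2(x)=-\sum_i\sqrt{1-x_i^2}$, for which $\Lambda(t)=(1+t^2)^{3/2}$. Every continuous nondecreasing $L$ with $L(t)\ge e^t$ occurs as $\Lambda$: take $q(s)=\int_{-\infty}^sL(|\tau|)^{-1}d\tau$. The corresponding $\phi$ is continuous on $\bar I$ because $\int|s|q'(s)\,ds<\infty$.

## 3. MAIN RESULTS

We first study the centers alone, and estimate how small the proximal gap can be at a center that is not $\varepsilon$-optimal. These estimates control the number of null steps in Section 4.

#### Assumptions A:

(i) $h$ is a kernel, $x^1\in S$, and $f$ has a minimizer $x^*$.

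(ii) $m\in(0,1)$, $0<\lambda_n\le\bar\lambda$ and $\sum\lambda_n=\infty$. For a constant stepsize $\lambda$ we take $\bar\lambda=\lambda$.

(iii) With $\kappa=(1-m)/m$, the number $R>0$ satisfies

$$D_h(x^*,x^1)+\kappa\bar\lambda\,(f(x^1)-f^*)\le R.\tag{6}$$

#### Algorithm 1: Entropic descent scheme

1. Start from $x^1$.
2. For $n=1,2,\dots$, take $\varphi\in\Gamma_0$ with $\varphi\le f$ such that $x^{n+1}=\operatorname{prox}^h_{\lambda_n\varphi}x^n$ satisfies
$$f(x^n)-f(x^{n+1})\ge m\,[f(x^n)-\varphi(x^{n+1})].$$

Write $\Delta_n=f(x^n)-f^*$ and $t_n=\sum_{j<n}\lambda_j$. In this section $c$ and $C$ depend only on $h,x^1,m,\bar\lambda,R$.

**Proposition 3.1.** (Estimates on the centers) The sequence $\Delta_n$ is nonincreasing, and

$$D_h(x^*,x^n)+t_n\Delta_n\le R.\tag{7}$$

Moreover, $\|x^*\|\le C$, $\|x^n\|\le C$ and $\|\nabla h(x^n)\|_\infty\le C(1+t_n)$.

Proof. By (2) the predicted decrease is nonnegative, so $\Delta_{n+1}\le\Delta_n$. By (1),

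$$D_h(u,x^{n+1})\le D_h(u,x^n)+\lambda_n[f(u)-\varphi(x^{n+1})].\tag{8}$$

The test says that $f(x^{n+1})-\varphi(x^{n+1})\le\kappa(\Delta_n-\Delta_{n+1})$. Summing, we obtain

$$D_h(u,x^n)\le D_h(u,x^1)+\sum_{j<n}\lambda_j[f(u)-f(x^{j+1})]+\kappa\bar\lambda\Delta_1 .$$

The choice $u=x^*$ gives (7). Lemma 2.3(b) then bounds $x^*$, and Lemma 2.3(a) bounds $x^n$.

The choice $u=x^1$ gives $D_h(x^1,x^n)\le(t_n+\kappa\bar\lambda)\Delta_1\le C(1+t_n)$. Let $B_0\subset S$ be a closed ball with center $x^1$ and radius $r_0>0$. For $u\in B_0$, the inequality $D_h(u,x^n)\ge0$ reads

$$\langle\nabla h(x^n),u-x^1\rangle\le D_h(x^1,x^n)+h(u)-h(x^1).$$

Maximizing over $B_0$ gives $r_0\|\nabla h(x^n)\|_\infty\le C(1+t_n)$. □

**Proposition 3.2.** (Proximal gap for a general kernel) If $0<\varepsilon\le1$ and $\Delta_n>\varepsilon$, then

$$\delta_{\lambda_n}(x^n)\ge\underline\delta_n(\varepsilon):=\min\Big\{\frac\varepsilon2,\ \frac{\nu_*(C/\varepsilon,\,c\lambda_n\varepsilon)}{\lambda_n}\Big\}.$$

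If $h$ is regular, then $\delta_{\lambda_n}(x^n)\ge c\lambda_n\varepsilon^2/\Lambda(C/\varepsilon)$.

Proof. Apply Lemma 2.2 with $\varphi=f$ at a point $x\in S$, and put $\omega=f(x)-\ell(x)\ge0$. Since $\ell(x^*)\le f^*$,

$$f(x)-f^*\le\omega+\langle\gamma,x-x^*\rangle,\qquad\delta_\lambda(x)=\omega+\lambda^{-1}D_h(x,y).\tag{9}$$

Take $x=x^n$ and $\lambda=\lambda_n$. As $\|x^n-x^*\|\le C$, either $\omega\ge\varepsilon/2$ or $\|\gamma\|_\infty\ge c\varepsilon$. By (7), $t_n<R/\varepsilon$, so $z=\nabla h(x^n)$ satisfies $\|z\|_\infty\le C/\varepsilon$. The first bound now follows from $D_h(x^n,y)=D_{h^*}(z-\lambda_n\gamma,z)$. The second follows from (3), $\lambda_n\le\bar\lambda$ and $\Lambda\ge\Lambda(0)>0$. □

For the Shannon entropy there is a sharper estimate, free of the dimension. Its proof uses the comparison of exponential moments familiar from Bennett's inequality [2].

**Theorem 3.3.** Let $h=h_1$ and let $F$ be $M$-Lipschitz. If $x\in S$ and $f(x)-f^*\ge\varepsilon>0$, then for every $\lambda>0$,

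$$\delta_\lambda(x)\ge\frac{G(-\lambda M)}{\lambda M}\;\varepsilon\,\exp\Big(-1-\frac{M\,D_{h_1}(x^*,x)}\varepsilon\Big).$$

Proof. We use (9). Since $y\in S$, we have $\gamma\in\partial F(y)$ and $\|\gamma\|_\infty\le M$. Put $V=M^{-2}\sum_ix_i\gamma_i^2$ and $G_0=G(-\lambda M)\in(0,\lambda M)$. The function $G(s)/s^2=\int_0^1(1-\tau)e^{\tau s}d\tau$ is increasing. Hence, for $t>0$,

$$\sum_ix_iG(-t\gamma_i)\le G(tM)V\le e^{tM}V,\qquad D_{h_1}(x,y)=\sum_ix_iG(-\lambda\gamma_i)\ge G_0V.$$

Multiply the first relation of (9) by $t$ and apply (4) with $v=-t\gamma$ and $u=x^*$. This gives

$$t\varepsilon-D_{h_1}(x^*,x)\le t\omega+\frac{e^{tM}}{G_0}D_{h_1}(x,y)\le\frac{\lambda e^{tM}}{G_0}\,\delta_\lambda(x),$$

because $t\le e^{tM}/M\le\lambda e^{tM}/G_0$. Now take $t=D_{h_1}(x^*,x)/\varepsilon+1/M$. □

## 4. ANALYSIS OF THE ENTROPIC BUNDLE ALGORITHMS

Assumptions A remain in force. An oracle call at $y^k$ returns a cut

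$$\pi^k=F(y^k)+\langle g^k,\cdot-y^k\rangle,\qquad g^k\in\partial F(y^k).$$

We begin with a single cycle, with fixed center $x\in S$ and stepsize $\lambda\le\bar\lambda$. Put $y^0=x$ and $y^k=\operatorname{prox}^h_{\lambda\varphi^k}x$, and let $\gamma^k,\ell^k,w_k$ be given by Lemma 2.2. The models $\varphi^k\in\Gamma_0$ are required to satisfy

$$\pi^{k-1}\le\varphi^k\le f,\qquad\ell^k\le\varphi^{k+1}\qquad(k\ge1).\tag{10}$$

These are conditions $(A_3)$–$(A_5)$ of [9], with the first model containing the cut at the starting point. As in [6, 9], formula (1) at $u=y^{k+1}$ gives

$$w_k-w_{k+1}\ge\lambda^{-1}D_h(y^{k+1},y^k).\tag{11}$$

From now on, $c$ and $C$ may also depend on $F$, through bounds for its subgradients on balls.

**Proposition 4.1.** (Boundedness) Suppose that $D_h(x^*,x)\le R$.

(a) We have $\lambda w_1\le C$, and all $y^k$, $k\ge0$, lie in a closed ball $B$ independent of $x$, $\lambda$ and the models.

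(b) If $h=h_1$, $\|x^1\|\le1$ and $F$ is $M$-Lipschitz, one can take for $B$ the ball about $0$ of radius
$$\sigma=(1+2\sqrt R)^2\Big(1+\sqrt{G(\bar\lambda M)}\Big)^2 .$$

Proof. By (2), (11) and $\varphi^1\ge\pi^0$,

$$D_h(x,y^k)\le\lambda w_k\le\lambda w_1\le\sup_{u\in\bar S}\{\lambda\langle g^0,x-u\rangle-D_h(u,x)\}.$$

(a) Lemma 2.3(a) bounds $x$, and hence $g^0$. Lemma 2.3(b) bounds the supremum, and Lemma 2.3(a) then bounds $y^k$.

(b) By (5), $\sqrt{\|x^*\|}\le1+\sqrt R$ and $\sqrt{\|x\|}\le1+2\sqrt R$. By (4), the supremum is at most $\|x\|G(\bar\lambda M)$. Apply (5) once more. □

The next count follows the Euclidean pattern of [7, 11].

**Proposition 4.2.** (Null steps) In the setting of Proposition 4.1, let $M>0$ bound the subgradients of $F$ on $B$. Let $\alpha\ge0$ and $\delta=\delta_\lambda(x)$, with $\delta+\alpha>0$. Suppose that

$$f(x)-f(y^k)<m[f(x)-\varphi^k(y^k)]-\alpha\qquad(1\le k\le J).$$

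(a) Then $J\le1+\lambda w_1\big/\nu_B\big(\frac{(1-m)(\delta+\alpha)}{2M}\big)$.

(b) If $D_h(y',y)\ge\frac\mu2\|y'-y\|^2$ on $B\cap S$ for some $\mu>0$, then
$$J\le\frac{16\lambda M^2}{\mu(1-m)^2(\delta+\alpha)}.$$

Proof. Assume $J\ge1$ and put $z_k=w_k+\alpha\ge\delta+\alpha$. For $k\le J$, the hypothesis and (10) give

$$(1-m)z_k\le f(y^k)-\varphi^k(y^k)\le F(y^k)-\pi^{k-1}(y^k)\le2M\|y^k-y^{k-1}\|.\tag{12}$$

Summing (11) for $1\le k<J$ proves (a).

For (b), let $K=8\lambda M^2/(\mu(1-m)^2)$. From

$$0\le w_1\le M\|y^1-x\|-\frac\mu{2\lambda}\|y^1-x\|^2$$

we get $\|y^1-x\|\le2\lambda M/\mu$, so $z_1\le K$ by (12). For $k<J$, (11) and (12) give $z_k\ge z_{k+1}+z_{k+1}^2/K$. Therefore

$$\frac1{z_{k+1}}-\frac1{z_k}\ge\frac1{K+z_{k+1}}\ge\frac1{2K}.$$

It follows that $J\le2K/z_J\le2K/(\delta+\alpha)$. □

**Example 4.3.** Starting from $\varphi^1=\pi^0$, the two model rules of [9] are

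$$E_1:\ \varphi^{k+1}=\max_{0\le i\le k}\pi^i,\qquad\qquad E_2:\ \varphi^{k+1}=\max\{\ell^k,\pi^k\}.$$

Both satisfy (10), and both use only information supplied by the oracle, in the sense that

$$\varphi^k\le\max_{0\le i<k}\pi^i\quad\text{on }\mathbb R^d.\tag{13}$$

#### Algorithm 2: Entropic Bundle Algorithm (EBA) [9]

1. Set $y^0=x^1$ and $n=1$.
2. For $k=1,2,\dots$, choose $\varphi^k$ subject to (10), compute $y^k=\operatorname{prox}^h_{\lambda_n\varphi^k}x^n$, call the oracle at $y^k$, and test
$$(*)\qquad f(x^n)-f(y^k)\ge m\,[f(x^n)-\varphi^k(y^k)].$$
If $(*)$ holds, set $x^{n+1}=y^k$ and increase $n$ (serious step). Otherwise keep the center (null step).

Let $N(\varepsilon)$ be the number of trial points $y^k$, $k\ge1$, computed until a center satisfies $f(x^n)-f^*\le\varepsilon$. Put

$$n(\varepsilon)=\min\{n:\ \lambda_1+\dots+\lambda_n\ge R/\varepsilon\}.$$

**Theorem 4.4.** Under Assumptions A, every run of (EBA) satisfies, for $0<\varepsilon\le1$,

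$$N(\varepsilon)\le\sum_{n=1}^{n(\varepsilon)}\Big(2+\frac C{\nu_B(c\,\underline\delta_n(\varepsilon))}\Big).$$

If $h$ is regular, then

$$N(\varepsilon)\le C\,n(\varepsilon)\,\varepsilon^{-2}\Lambda(C/\varepsilon).$$

When $F$ is $M$-Lipschitz, $B$, $c$ and $C$ depend only on $h,x^1,m,\bar\lambda,R,M$.

Proof. The centers follow Algorithm 1. By (7), $\Delta_n>\varepsilon$ implies $t_n<R/\varepsilon$, that is, $n\le n(\varepsilon)$. Each cycle starts with a model containing the cut at its center, and $D_h(x^*,x^n)\le R$. Thus Propositions 4.1 and 4.2 apply with $\alpha=0$. Insert the bounds of Proposition 3.2 and add one serious step per cycle. □

With a constant stepsize, this gives the known $O(\varepsilon^{-3})$ for $h_0$, and $O(\varepsilon^{-6})$ for $h_2$. For $h_1$ we can determine the exact order.

In the lower bounds below, $F$ is a maximum of finitely many affine pieces. The oracle returns an active piece, with any rule for breaking ties.

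**Theorem 4.5.** Let $h=h_1$ and $\lambda_n=\lambda$, and fix $M,R>0$. Consider all problems, in all dimensions, for which $F$ is $M$-Lipschitz, $\|x^1\|\le1$, and (6) holds for some minimizer. There are $c,C,\varepsilon_0>0$, depending only on $m,\lambda,M,R$, such that for $0<\varepsilon\le\varepsilon_0$:

(a) Every run of (EBA) on such a problem has
$$N(\varepsilon)\le C\varepsilon^{-1}e^{MR/\varepsilon}.$$

(b) There is such a problem, with $F$ polyhedral and $x^1=(1/d,\dots,1/d)$, on which every run satisfying (13), in particular with $E_1$ or $E_2$, has
$$N(\varepsilon)\ge c\,\varepsilon^{-1}e^{MR/\varepsilon}.$$

Proof. (a) If $\Delta_n>\varepsilon$, then (7) gives $D_{h_1}(x^*,x^n)\le R-(n-1)\lambda\varepsilon$. By Theorem 3.3,

$$\frac1{\delta_\lambda(x^n)}\le\frac{\lambda M}{G(-\lambda M)}\cdot\frac{e^{1+MR/\varepsilon}}\varepsilon\cdot e^{-(n-1)\lambda M}.$$

By (5) and Proposition 4.1(b), Proposition 4.2(b) applies with $\mu=1/\sigma$. Summing the geometric series, we obtain

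$$N(\varepsilon)\le\Big\lceil\frac R{\lambda\varepsilon}\Big\rceil+\frac{16\,\sigma\lambda^2M^3}{(1-m)^2\,G(-\lambda M)\,(1-e^{-\lambda M})}\cdot\frac{e^{1+MR/\varepsilon}}\varepsilon .$$

(b) A model built from $k$ orthogonal cuts predicts a decrease of order at least $1/k$, a fact used for Frank–Wolfe and cutting-plane lower bounds in [8, 16]. We arrange that the actual decrease is only $O(1/d)$, while $\log d$ is about $MR/\varepsilon$.

Put $\Delta=\varepsilon+\varepsilon^2$ and $\eta=\Delta/M$. Let $d$ be the largest power of two such that

$$1+\eta d\le\exp(R/\eta-\kappa\lambda M).$$

Since $R/\eta\ge MR/\varepsilon-MR$, we have $d\ge c\varepsilon^{-1}e^{MR/\varepsilon}$ for small $\varepsilon$.

Let $z^1,\dots,z^d\in\{-1,1\}^d$ be the rows of a Hadamard matrix whose first column consists of ones. They are orthogonal, and their average is $(1,0,\dots,0)$. Define

$$F(x)=\max\Big\{-\Delta,\ \max_{1\le j\le d}\big(-M\langle z^j,x-x^1\rangle\big)\Big\}.$$

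This function is $M$-Lipschitz and $F(x^1)=0$. Its minimum $-\Delta$ is attained at $x^*=x^1+(\eta,0,\dots,0)$. Condition (6) holds because

$$D_{h_1}(x^*,x^1)=\Big(\eta+\frac1d\Big)\log(1+\eta d)-\eta\le\eta\log(1+\eta d)\le R-\kappa\lambda\Delta .$$

Consider a trial point $y^k$ of the first cycle. By (13), $\ell^k\le F$ on $\mathbb R^d$, so $\|\gamma^k\|_\infty\le M$ and $y^k_1\le e^{\lambda M}/d$. Averaging the nonconstant pieces gives $F(x)\ge-M(x_1-1/d)$. Hence, for small $\varepsilon$,

$$f(x^1)-f(y^k)\le\frac{M(e^{\lambda M}-1)}d<\varepsilon^2.\tag{14}$$

The constant piece is therefore never active in this cycle. So the cuts $\pi^0,\dots,\pi^{k-1}$ are nonconstant pieces, indexed by a set $\mathcal J$ with $|\mathcal J|\le k$. Put

$$\theta=\min\{1,\lambda M/2\},\qquad u=x^1+\frac\theta{kd}\sum_{j\in\mathcal J}z^j\in\mathbb R^d_+.$$

Each of these cuts equals $-M\theta/k$ at $u$. Also, $\log s\le s-1$ gives $D_{h_1}(u,x^1)\le d\|u-x^1\|_2^2\le\theta^2/k$. By (13) and the minimality of $y^k$,

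$$\varphi^k(y^k)\le\varphi^k(u)+\lambda^{-1}D_{h_1}(u,x^1)\le-\frac{M\theta}{2k}.$$

In view of (14), the test $(*)$ fails as long as $k<m\theta d/(2(e^{\lambda M}-1))$. Since $\Delta_1>\varepsilon$, this proves (b). □

By (14), no trial point of this cycle is $\varepsilon$-optimal either.

**Corollary 4.6.** Theorem 4.5 also holds for $h(X)=\operatorname{tr}(X\log X-X)$ on the cone of real positive semidefinite matrices, with the trace norm in place of $\|\cdot\|$ and the starting point $\mathrm{Id}/d$ in (b).

Proof. The proofs of (7) and Proposition 4.2 are valid for any norm. Keeping only the diagonal in an orthonormal basis preserves traces and does not increase $D_h$ [14]. Doing this in an eigenbasis of $U-X$ proves (5) for matrices $U,X$.

For a symmetric $\Gamma$, the first and last members of (4), with $v=-t\Gamma$, become

$$\operatorname{tr}e^{\log X-t\Gamma}-\operatorname{tr}X+t\operatorname{tr}(X\Gamma).$$

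By Stahl's theorem [15], $\operatorname{tr}e^{\log X-t\Gamma}=\int e^{-ts}dQ(s)$ for a positive measure $Q$ supported in the convex hull of the spectrum of $\Gamma$. Comparing values and derivatives at $t=0$ shows that $Q$ has mass $\operatorname{tr}X$ and that the displayed expression equals $\int G(-ts)\,dQ(s)$. The proofs of Theorem 3.3 and Proposition 4.1(b) now apply with integrals in place of sums, which gives (a).

For (b), apply the function $F$ above to the diagonal of $X$. By (13), each $\gamma^k$ is a convex combination of diagonal slopes. All trial points are therefore diagonal, and the proof is unchanged. □

The example of Theorem 4.5(b) has large dimension and starts near the boundary. Under rule $E_2$, neither feature is needed for slow convergence, because the algorithm can drive itself close to the boundary.

**Theorem 4.7.** Let $d=2$, let $h$ be of monotone type, and let $x^1=(q(0),q(0))$ be its minimizer. Put

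$$R=2[\phi(0)-\phi(q(0))]+2\kappa\bar\lambda\,q(0).$$

There are $c,\varepsilon_0>0$, depending only on $\phi,m,\bar\lambda$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and any prescribed stepsizes satisfying Assumptions A, there is a $1$-Lipschitz maximum $F$ of three affine functions such that (6) holds and (EBA) with rule $E_2$ has

$$N(\varepsilon)\ge c\,\varepsilon^2\Lambda(c/\varepsilon).$$

For $h_1$, the starting point is $(1,1)$ and the bound is $c\varepsilon^2e^{c/\varepsilon}$.

Proof. All estimates below are for $\varepsilon$ small enough in terms of $\phi,m,\bar\lambda$.

*Step 1: the function.* A change of variable gives $\int_0^\infty s\,q'(-s)\,ds=\phi(0)-\phi(q(0))<\infty$. Considering this integral over $[t,\infty)$ and over $[t/2,t]$, we find

$$t\,q(-t)\to0,\qquad t^2q'(-t)\to0\qquad(t\to\infty).\tag{15}$$

Put $\bar b=q(-1)$, $c_0=q'(-2)$ and $T=\bar b/(16\varepsilon)$. Note that $q'\ge c_0$ on $[-2,0]$.

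Let $n$ be the first index with $t_n\ge T$ and $\lambda_n\le2\lambda_{n-1}$. A string of stepsizes that more than double each time is finite and has sum at most $2\bar\lambda$. So $n$ exists, and $T\le t_n\le T+3\bar\lambda\le2T$. Write $t=t_n$, $\lambda=\lambda_n$, $\bar a=q(-t)$, and

$$\rho=\lambda\,q'(\bar\lambda-t),\qquad\tau=\frac{24\rho}m,\qquad\zeta=\frac{t^2\tau}{c_0\lambda},\qquad P=\bar a+\frac{\bar b}t+\tau .$$

By (15), $\zeta\to0$ and $tP\to\bar b$ as $\varepsilon\to0$.

For a point $(a,b)$, put $r=a-\bar a$ and $s=b-\bar b$. Let $F=\max\{p_0,p_-,p_+\}$, where

$$p_0=a+\frac bt=P-\tau+r+\frac st,\qquad p_-=P-r-\frac s{2t},\qquad p_+=P-\rho-r+\frac s{2t}.$$

This function is $1$-Lipschitz. At $(\bar a,\bar b)$ only $p_-$ is active, and $F=P$. At the feasible point with $r=3\bar b/(4t)$ and $s=-\bar b$, we have $F\le P-\bar b/(4t)$. Thus

$$f(\bar a,\bar b)-f^*\ge2\varepsilon.\tag{16}$$

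Since $f\ge p_0$ and $\bar S\subset\mathbb R^2_+$, a minimizer exists and satisfies $a+b/t\le P$. It therefore lies in $[0,q(0)]^2$, and $D_h(x^*,x^1)\le2[\phi(0)-\phi(q(0))]$. Step 2 shows that $f(x^1)=p_0(x^1)\le2q(0)$. As $f^*\ge0$, (6) follows.

*Step 2: the first $n-1$ steps are serious.* Consider the points

$$u^j=\big(q(-t_j),\,q(-t_j/t)\big),\qquad1\le j\le n,$$

so that $u^1=x^1$ and $u^n=(\bar a,\bar b)$. For $j<n$, the point $u^j$ has $r\ge0$ and $s\ge c_0\lambda_{n-1}/t\ge c_0\lambda/(2t)$. Hence

$$p_0(u^j)-p_\pm(u^j)\ge\frac s{2t}-\tau\ge\frac{c_0\lambda}{t^2}\Big(\frac14-\zeta\Big)>0.$$

By induction, the first $n-1$ models equal $p_0$ and the trial points are $u^2,\dots,u^n$. Actual and predicted decreases coincide, except in the last of these steps. There the predicted decrease is some $v\ge c_0\lambda/(2t^2)$, and the actual one is $v-\tau\ge(1-2\zeta)v\ge mv$. Thus $x^n=(\bar a,\bar b)$, and the next model is $\max\{p_0,p_-\}$.

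*Step 3: the cycle at $x^n$ is long.* The aggregates now zigzag, as Frank–Wolfe iterates do in [3]. Renumber this cycle by $k=1,2,\dots$, with $\ell^0=p_0$ and $\pi^0=p_-$. Rule $E_2$ gives

$$\ell^k=(1-\theta_k)\ell^{k-1}+\theta_k\pi^{k-1},\qquad0\le\theta_k\le1,$$

where $\pi^{k-1}(y^k)=\ell^k(y^k)$ if $\theta_k>0$. Each $\ell^k$ is a convex combination of the three pieces, so

$$\ell^k=P-\omega_k+\xi_kr+\beta_k\frac st,\qquad0\le\omega_k\le\tau,\quad|\xi_k|\le1,\quad|\beta_k|\le1.$$

The trial point is $y^k=\big(q(-t-\lambda\xi_k),\,q(-1-\lambda\beta_k/t)\big)$. Writing $(r_k,s_k)=y^k-x^n$, we obtain

$$|r_k|\le\rho,\qquad|s_k|\ge\frac{c_0\lambda|\beta_k|}t,\qquad w_k\ge\omega_k+\frac{c_0\lambda\beta_k^2}{2t^2}.\tag{17}$$

The last inequality comes from (2) and Taylor's formula for $h^*$.

The first model is at least $(p_0+2p_-)/3=P-(\tau+r)/3$. Hence $w_k\le w_1\le\tau$. By (17), $\beta_k^2\le2\zeta$, so $|\beta_k|\le1/4$ for all $k\ge1$. From $\beta_1=1-\frac32\theta_1$ we get $\frac12\le\theta_1\le\frac56$, and therefore $\omega_1\ge\tau/6$.

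The coefficient of $s/t$ in each piece differs from $\beta_k$ by at least $1/4$. If $\theta_k>0$, the equality $\pi^{k-1}(y^k)=\ell^k(y^k)$ thus yields

$$\frac{|s_k|}{4t}\le\tau+2\rho\le2\tau,$$

and (17) gives $|\beta_k|\le8\zeta$. If $\theta_k=0$, then $\beta_k=\beta_{k-1}$. Consequently $|\beta_k|\le8\zeta$ for all $k\ge1$, and

$$\frac{\theta_k}4\le|\beta_k-\beta_{k-1}|\le16\zeta\qquad(k\ge2).$$

Since $\omega_k\ge(1-\theta_k)\omega_{k-1}$, for $k\le1/(128\zeta)$ the predicted decrease is at least

$$w_k\ge\omega_k\ge\frac\tau6(1-64\zeta k)\ge\frac\tau{12}=\frac{2\rho}m .$$

On the other hand, $F\ge(p_-+p_+)/2$ shows that the actual decrease is at most $\rho/2+r_k\le3\rho/2$. All these steps are therefore null. By (16) and the monotonicity of $f$ along the centers, none of $x^1,\dots,x^n$ is $\varepsilon$-optimal. Hence

$$N(\varepsilon)\ge\frac1{128\zeta}=\frac{mc_0}{3072}\cdot\frac{\Lambda(t-\bar\lambda)}{t^2}\ge c\,\varepsilon^2\Lambda(c/\varepsilon).\qquad\square$$

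**Corollary 4.8.** In the setting of Theorem 4.7, take a constant stepsize and rule $E_2$. Let $W(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all runs with a $1$-Lipschitz convex $F$ satisfying (6). For small $\varepsilon$,

$$c\,\varepsilon^2\Lambda(c/\varepsilon)\le W(\varepsilon)\le C\varepsilon^{-3}\Lambda(C/\varepsilon).$$

Thus $W$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\Lambda$ has polynomial growth.

Proof. Combine Theorems 4.4 and 4.7. □

In both lower bounds, the test $(*)$ forces the model to resolve a decrease much smaller than $\varepsilon$. An absolute tolerance prevents this. Such tolerances appear in [9, Algorithm 3] and, with Euclidean complexity bounds, in [12, 13]. Here we add one to the descent test.

#### Algorithm 3: (EBA) with a relaxed descent test

1. Choose $\alpha_n>0$ with $\sum\alpha_n\le\Sigma<\infty$.
2. Run Algorithm 2 with $\lambda_n=\lambda$ and with $(*)$ replaced by
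$$(**)\qquad f(x^n)-f(y^k)\ge m\,[f(x^n)-\varphi^k(y^k)]-\alpha_n .$$

**Theorem 4.9.** Under Assumptions A, let $h$ be regular and put $R'=R+\lambda\Sigma/m$.

(i) Every cycle of Algorithm 3 is finite, and $f(x^n)\to f^*$. If $H_4$ holds, as it does for $h_1$, then $x^n$ converges to a minimizer.

(ii) With $p=\lceil R'/(\lambda\varepsilon)\rceil$, we have
$$N(\varepsilon)\le p+C\sum_{n=1}^p\alpha_n^{-1}.$$
For the problems of Theorem 4.5, $C$ depends only on $m,\lambda,M,R'$.

In particular, $\alpha_n=\varepsilon(1+\varepsilon n)^{-2}$ gives $N(\varepsilon)=O(\varepsilon^{-2})$. The choice $\alpha_n=1/(n\log^2(n+1))$, which does not depend on $\varepsilon$, gives $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

Proof. Put $R_n=D_h(x^*,x^n)+\kappa\lambda\Delta_n$. At a serious step, $(**)$ gives

$$f(x^{n+1})-\varphi^k(x^{n+1})\le\kappa(\Delta_n-\Delta_{n+1})+\alpha_n/m.$$

By (8), which does not use the test,

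$$R_{n+1}\le R_n-\lambda\Delta_{n+1}+\lambda\alpha_n/m.\tag{18}$$

Hence $D_h(x^*,x^n)\le R'$ and $\lambda\sum_{n\ge2}\Delta_n\le R'$. Propositions 4.1 and 4.2(b), with $R'$ in place of $R$, show that cycle $n$ has at most $C/\alpha_n$ null steps. So every cycle ends, $\Delta_n\to0$, and one of $x^2,\dots,x^{p+1}$ is $\varepsilon$-optimal. This proves (ii). For the first choice of $\alpha_n$ one can take $\Sigma=1$ for every $\varepsilon$, and both stated orders follow by summation.

Finally, (18) holds for every minimizer $x^*$, so $D_h(x^*,x^n)$ converges for each of them. The bounded sequence $x^n$ has a cluster point $\bar x$, which is a minimizer. By $H_4$, the limit of $D_h(\bar x,x^n)$ is $0$. Strong convexity on bounded sets then gives $x^n\to\bar x$. □

**Remark 4.10.**

(i) The lower bounds are worst-case statements. The function depends on $\varepsilon$, while $m$ and $\bar\lambda$ are fixed. They do not cover stepsizes that grow as $\varepsilon\to0$.

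(ii) The two sides of Corollary 4.8 differ by a power of $\varepsilon$ and by the constants inside $\Lambda$. In particular, we do not determine the exact exponent for $h_2$.

## 5. CONCLUSION

For solvable problems and bounded stepsizes with divergent sum, the convergence of (EBA) proved in [9] comes with an explicit bound on the number of oracle calls. With a constant stepsize:

(i) On the Lipschitz class of Theorem 4.5, the dimension-free complexity for the Shannon entropy has the exact order $\varepsilon^{-1}e^{MR/\varepsilon}$, whether two cuts or all cuts are kept. The same holds for the von Neumann entropy.

(ii) In the plane, with two-cut aggregation and a kernel of monotone type, the complexity is polynomial exactly when $\Lambda$ has polynomial growth.

(iii) For regular kernels, a suitable summable tolerance in the descent test gives $O(\varepsilon^{-2})$ calls, and the iterates still converge under $H_4$.

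## REFERENCES

[1] A. Beck and M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Operations Research Letters 31 (2003), 167–175.

[2] G. Bennett, Probability inequalities for the sum of independent random variables, Journal of the American Statistical Association 57 (1962), 33–45.

[3] M. D. Canon and C. D. Cullum, A tight upper bound on the rate of convergence of Frank–Wolfe algorithm, SIAM Journal on Control 6 (1968), 509–516.

[4] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM Journal on Optimization 3 (1993), 538–543.

[5] H. Chen, J. Li and A. M.-C. So, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073.

[6] R. Correa and C. Lemaréchal, Convergence of some algorithms for convex minimization, Mathematical Programming 62 (1993), 261–275.

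[7] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, SIAM Journal on Optimization 33 (2023), 424–454.

[8] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, Proceedings of the 30th International Conference on Machine Learning (2013), 427–435.

[9] S. Kabbadj, Entropic Bundle Algorithms.

[10] K. C. Kiwiel, A bundle Bregman proximal method for convex nondifferentiable minimization, Mathematical Programming 85 (1999), 241–258.

[11] K. C. Kiwiel, Efficiency of proximal bundle methods, Journal of Optimization Theory and Applications 104 (2000), 589–603.

[12] J. Liang and R. D. C. Monteiro, A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes, SIAM Journal on Optimization 31 (2021), 2955–2986.

[13] F.-Y. Liao and Y. Zheng, Revisiting proximal bundle methods: improved rates under Hölder smoothness, arXiv:2609.15806.

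[14] G. Lindblad, Completely positive maps and entropy inequalities, Communications in Mathematical Physics 40 (1975), 147–151.

[15] H. R. Stahl, Proof of the BMV conjecture, Acta Mathematica 211 (2013), 255–290.

[16] X. Zhang, A. Saha and S. V. N. Vishwanathan, Lower bounds on rate of convergence of cutting plane methods, Advances in Neural Information Processing Systems 23 (2010).
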